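# On the Computational Cost of Representation Learning in Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in a contextual linear bandit is often given several candidate embeddings, one of which makes the reward linear. The natural benchmark is the minimax regret of that particular set of candidates. We determine how close a polynomial-time learner can get to it when the candidates are listed explicitly, so that regression and planning are both easy. For $d$-dimensional embeddings the answer is a factor $d^{1/2}$. We give an efficient algorithm that attains this factor on every set of representations, context distribution and horizon $T$, up to logarithms and an additive $\sqrt{dT}$. Conversely, no efficient learner attains an exponent below $1/4$ unless NP has randomized quasi-polynomial algorithms. If planted clique is also quasi-polynomially hard, none attains an exponent below $1/2$. The hard problems have minimax regret $\widetilde O(\sqrt{dT})$, the rate for a known representation, while efficient learners need nearly $d\sqrt T$. Asymptotic instance optimality, in contrast, can be added to our algorithm at no extra cost.

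## 1 Introduction

In a contextual linear bandit (CLB), the mean reward of a context-arm pair is a linear function of a known feature vector. Representation learning replaces the known feature map by a set $\Phi$ of $N$ candidates of dimension $d$, at least one of which is realizable. Tirinzoni et al. (2023) characterized the asymptotic regret of this problem by an explicit program $\mathcal C(f^\star,\mathcal F_\Phi)$. They showed that its difficulty depends strongly on $\Phi$: some sets cost nothing beyond a CLB, and others are as hard as a tabular problem. They closed by asking for computationally efficient strategies that combine asymptotic optimality with good, for instance worst-case optimal, finite-time regret.

Reductions to regression give regret $\widetilde O(\sqrt{AT(d+\log N)})$ with $A$ arms (Foster and Rakhlin, 2020; Moradipari et al., 2022), and generic model selection pays a polynomial in $N$ (Agarwal et al., 2017; Pacchiano et al., 2020). Both bounds can be far from the optimum for a given $\Phi$. The decision-estimation coefficient (DEC) does adapt to the class (Foster et al., 2021, 2023). However, its algorithm maximizes a non-concave function, and its upper and lower bounds differ by an estimation factor, here of order $\sqrt d$, whose role Foster et al. (2023) left open. Glasgow and Rakhlin (2023) and Qin and Zhang (2026) discuss computational aspects of such coefficients. Exploration is known to be computationally hard in several settings with succinctly described, exponentially large state or action spaces (Kane et al., 2022; Golowich et al., 2024; Brukhim et al., 2025). Those results do not cover problems in which every context, arm and representation can be enumerated.

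We therefore ask:

> *How close can an efficient learner get to the optimal regret for a given set of representations?*

Let $\mathcal M$ be that optimal regret. **(1)** We prove that efficient learners lose a factor of nearly $d^{1/4}$ over $\mathcal M$ under a worst-case complexity assumption, and nearly $d^{1/2}$ if planted clique is also hard. **(2)** We give an efficient learner with regret $\widetilde O(\sqrt d\,(\mathcal M+\sqrt T))$ on every problem. The estimation factor of DEC theory is thus exactly the price of polynomial time for representation learning. **(3)** We show that $\mathcal M$ itself is hard to approximate, so it has no tractable characterization comparable to $\mathcal C(f^\star,\mathcal F_\Phi)$. **(4)** We make our learner asymptotically instance-optimal. If worst-case optimality refers to the given $\Phi$, this settles the question of Tirinzoni et al. (2023) under our assumptions.

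## 2 Preliminaries

There are $X$ contexts and $A$ arms. At round $t$ the learner sees $x_t$, drawn independently from a full-support distribution $\rho$, plays $a_t$, and observes $y_t\sim\mathcal N(f^\star(x_t,a_t),1)$. A representation is a map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$. We set
$$\mathcal F_\phi=\{\phi^\top\theta:\theta\in\mathbb R^d\},\qquad \mathcal F_\Phi=\bigcup_{\phi\in\Phi}\mathcal F_\phi,\qquad \mathcal B_\Phi=\{f\in\mathcal F_\Phi:\|f\|_\infty\le1\}.$$
The gap is $\Delta_f(x,a)=\max_b f(x,b)-f(x,a)$, and the regret is $R_T=\sum_{t\le T}\Delta_{f^\star}(x_t,a_t)$.

**Learning problem.**

**Definition 1.** A *problem* is a triple $P=(\rho,\Phi,T)$, with $\rho$ and $\Phi$ given as tables of rationals and $T$ in unary. Its encoding length is $|P|\ge\max\{XANd,T,3\}$. The worst-case regret of a learner $\mathfrak A$ and the minimax regret are
$$\mathcal R(\mathfrak A,P)=\sup_{f^\star\in\mathcal B_\Phi}\mathbb E^{\mathfrak A}_{f^\star}[R_T],\qquad \mathcal M(P)=\inf_{\mathfrak A}\mathcal R(\mathfrak A,P).$$
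A randomized learner is *efficient* if it receives $P$ and runs in time $\mathrm{poly}(|P|)$.

We describe algorithms with real arithmetic, implemented with polynomially many bits.

**Complexity assumptions.**

**Assumption 1.** NP has no bounded-error randomized algorithms running in time $\exp(\log^{O(1)}n)$.

**Assumption 2 (Planted clique).** Fix $\delta\in(0,1/2)$. Plant a clique in $G(n,1/2)$ by including each vertex independently with probability $n^{-1/2-\delta}$. For all large $n$, circuits of size $\exp(O(\log^{3/2}n))$ distinguish the result from $G(n,1/2)$ with advantage at most $1/3$.

The best known distinguishers take time $\exp(\Theta(\log^2n))$. See Manurangsi et al. (2021) for quasi-polynomial versions of the hypothesis.

**Notation.** Let $L=\lceil10\log|P|\rceil$. The symbol $\widetilde O$ hides a universal power of $L$. A policy $p$ assigns a distribution over arms to each context. With $x\sim\rho$ and $a\sim p(\cdot|x)$, write
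$$f(p)=\mathbb E f(x,a),\qquad \|f\|_p^2=\mathbb E f(x,a)^2,\qquad V_p^\phi=\mathbb E\,\phi(x,a)\phi(x,a)^\top .$$
Let $\mathrm{opt}(f)=\max_pf(p)$ and $r_f(p)=\mathrm{opt}(f)-f(p)$. Unlabeled norms are Euclidean or operator norms.

## 3 Computational Regret Lower Bound

**Theorem 1.** *Let $\alpha\ge0$ and $C,\epsilon>0$. Suppose that an efficient learner satisfies, for every problem $P$,*
$$\mathcal R(\mathfrak A,P)\le CL^Cd^{\alpha}\big(\mathcal M(P)+\sqrt T\big)+C(XANd)^C\,T^{1/2-\epsilon}.\tag{1}$$
*Under Assumption 1, $\alpha\ge1/4$. Under Assumptions 1 and 2, $\alpha\ge1/2$.*

The last term of (1) permits an arbitrary polynomial burn-in, so the theorem concerns the coefficient of $\sqrt T$. The proof (Appendix A) invokes (1) only on problems with uniform $\rho$ and $\mathcal M(P)=\widetilde O(\sqrt{dT})$.

### 3.1 The Hard Problems

**Label cover.** We use the following consequence of the PCP and parallel repetition theorems (Feige, 1998, Section 2; Raz, 1998). There are a constant $c>0$ and an NP-hard promise problem on formulas with $n$ variables with this property. For every $\ell$, one can build in time $n^{O(\ell)}$ a biregular bipartite graph $(U,V)$ with $|U|=(5n/3)^\ell$, $|V|=n^\ell$ and right degree $5^\ell$, together with maps $\pi_{uv}:[7]^\ell\to\{0,1\}^\ell$ on its edges. A labeling $\sigma$ satisfies the edge $u\sim v$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. For a YES formula, some labeling satisfies every edge. For a NO formula, every labeling satisfies at most a $2^{-c\ell}$ fraction.

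Take $n\ge6$, $k=2\lceil\log_2n\rceil^4$ and $d=2^k$. Choose $\ell=O(k)$ with $\ell\ge k$ and $2^{-c\ell}\le d^{-2}$. Each $v$ is adjacent to a fraction $\beta=(3/n)^\ell\le1/d$ of $U$. Put $\Gamma=\lceil(\beta d)^{-1/2}\rceil$, so that
$$1\le\beta d\,\Gamma^2\le4.\tag{2}$$

Index the coordinates of $\mathbb R^d$ by $\mathbb F_2^k$. Let $\mathcal H$ consist of the $2^\ell$ maps sending $\tau\in\mathbb F_{2^\ell}$ to the first $k$ bits of $a\tau$, for $a\in\mathbb F_{2^\ell}$. If $\tau\ne\tau'$ and $h\in\mathcal H$ is uniform, then $h(\tau)-h(\tau')$ is uniform.

**Menus.** A *menu system* is an array of $\mathrm{poly}(d)$ vectors $\psi(m,b)\in\mathbb R^d$ of norm $\sqrt d$, where $m$ indexes a menu and $b$ an item. With $m$ uniform, define
$$\|\theta\|_\psi^2=\mathbb E_m\max_b\,(\psi(m,b)^\top\theta)^2,\qquad Q=\log^3d .$$
The system is *flat* if $\|\theta\|_\psi\le Q\|\theta\|$ for all $\theta$. It is *nearly flat* if there is a selection $b^\star(m)$, with mean vector $\bar\psi=\mathbb E_m\psi(m,b^\star(m))$, such that
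$$\|\theta\|_\psi\le Q\|\theta\|+|\bar\psi^\top\theta|\quad\text{for all }\theta.$$

**Representations.** There is one representation $\phi_j$ for each $j=(v,h)\in V\times\mathcal H$, so $N\ge d^2$. Assign to the representations distinct $\pm1$-valued characters $\chi_j$ of $\mathbb F_2^{\lceil\log_2N\rceil}$. A context is a uniform triple $(u,m,\omega)$ consisting of a left vertex, a menu and a point of that cube. There are three kinds of arms.

| Arm | Feature under $\phi_j$, $j=(v,h)$, in context $(u,m,\omega)$ |
|---|---|
| target $(j',b,\pm)$ | $\pm\mathbf 1\{j'=j\}\,\psi(m,b)$ |
| menu probe $b$ | $\Gamma\chi_j(\omega)\mathbf 1\{u\sim v\}\,\psi(m,b)$ |
| label probe $(\sigma,i)\in[7]^\ell\times\mathbb F_2^k$ | $\Gamma\chi_j(\omega)\mathbf 1\{u\sim v\}\,\sqrt d\,e_{h(\pi_{uv}(\sigma))+i}$ |

The horizon is $T=(XANd)^{\max\{2,\lceil C/\epsilon\rceil\}}$. The last term of (1) is then at most $C\sqrt T$. Also $|P|=\exp(O(\log^{5/4}d))$, so $L=d^{o(1)}$.

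### 3.2 Sources of the Gap

Almost all the available reward lies on the targets of the true representation, and the probes are the cheap way to find it. Let the true parameter $\theta$ have norm $\mu$. The following informal cases explain the exponents.

**Case 1. The learner knows a satisfying labeling.** It can aim the label probes at a single coordinate of every representation simultaneously. It finds the true one in about $d/\mu^2$ rounds and loses about $\mu$ per round. The worst $\mu$ gives regret $\sqrt{dT}$.

**Case 2. It knows no good labeling.** For most representations its probes scatter over all $d$ coordinates. Detecting $\theta$ becomes a $d$-dimensional testing problem, which takes $\sqrt d$ times longer (Ingster and Suslina, 2003). The regret becomes $d^{3/4}\sqrt T$.

**Case 3. The menus also hide a clique.** In one direction, the targets pay nearly $d^{1/4}\mu$ instead of $\mu$. A learner that knows the clique compensates by testing this direction with menu probes. An efficient learner cannot do so, and its regret becomes nearly $d\sqrt T$.

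Hiding a direction in a planted clique goes back to Berthet and Rigollet (2013), and side information about the clique is studied by Brennan and Bresler (2020). Here the learner makes adaptive measurements of the hidden direction. Label cover forces these measurements to be spread out. This lets us simulate all of them from one noisy copy of the direction, which in turn can be generated without knowing the clique.

## 4 An Efficient Learner Matching the Lower Bound

We follow the estimation-to-decisions principle of Foster et al. (2021). Its objective contains the convex term $\mathrm{opt}(f)$, which must be maximized over $f$. We replace this term by the value of one policy per representation plus an experimental-design term.

**Initialization.** Restrict each $\phi$ to the span of its features. Compute the second-moment matrix $V_0^\phi$ of a distribution on pairs such that $\|\phi(x,a)\|^2_{(V_0^\phi)^{-1}}\le2d$ for all $x,a$. This is an approximate G-optimal design (Khachiyan, 1996). Any $\phi^\top\theta$ bounded by 1 has $\|\theta\|_{V_0^\phi}\le1$. Set $B=300L^{3/2}\sqrt d$.

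**State.** Time is divided into epochs of lengths $n=1,2,4,\dots$. For each $\phi$ and $x$ we keep a set of active arms $\mathcal A^\phi(x)$ and a tolerance $w^\phi(x)$, initially $\mathcal A$ and 2. At the start of an epoch, fix an active arm $q^\phi(x)$ and define
$$W^\phi=\mathbb E_xw^\phi(x),\qquad \Lambda_p^\phi=nV_p^\phi+V_0^\phi,\qquad \varepsilon=B/\sqrt n,$$
$$v^\phi(p)=\mathbb E_x\max_{a\in\mathcal A^\phi(x)}\|\phi(x,a)-\phi(x,q^\phi(x))\|_{(\Lambda_p^\phi)^{-1}},$$
$$\mathcal K^\phi=\{f\in\mathcal F_\phi:\ \|f\|_\infty\le1,\ \Delta_f(x,a)\le w^\phi(x)\ \text{ for all }x\text{ and }a\in\mathcal A^\phi(x)\}.$$
The set $\mathcal K^\phi$ is an explicit polytope containing 0.

**Each round.** Obtain a prediction $\bar f_t\in[-1,1]^{XA}$ from online regression (Lemma 7), and let
$$G_t(p,h)=\max_{\phi\in\Phi}\max_{f\in\mathcal K^\phi}\Big\{f(q^\phi)-f(p)+32L\,v^\phi(p)-W^\phi-\frac h\varepsilon\|f-\bar f_t\|_p^2\Big\}.$$
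For $h=1,2,4,\dots$, minimize $G_t(\cdot,h)$ to accuracy $\varepsilon$. Play the first policy $p_t$ found with $G_t(p_t,h)\le3Lh\varepsilon$.

**End of an epoch.** For each $\phi$, $x$ and active $a$, let $z=\phi(x,a)-\phi(x,q^\phi(x))$ and $\sigma_t(x,a)=\|z\|_{(\Lambda^\phi_{p_t})^{-1}}$. With sums over the epoch, compute
$$Z_t=\mathrm{clip}_{[-1,1]}\Big(\frac{z^\top(\Lambda^\phi_{p_t})^{-1}\phi(x_t,a_t)\,y_t}{\sigma_t(x,a)}\Big),\qquad \hat\delta(x,a)=\frac{n\sum_tZ_t}{\sum_t\sigma_t(x,a)^{-1}},$$
taking $\hat\delta=0$ if $z=0$. Let $e(x)=\frac{2L}n\sum_t\max_{a\in\mathcal A^\phi(x)}\sigma_t(x,a)$. Keep the active arms whose $\hat\delta(x,a)$ is within $2e(x)$ of the largest, and set $w^\phi(x)=4e(x)$. Thus
$$W^\phi_{\rm new}=\frac{8L}n\sum_tv^\phi(p_t).\tag{3}$$

**Theorem 2.** *This learner is efficient and, for every problem $P$,*
$$\mathcal R(\mathfrak A,P)=\widetilde O\big(\sqrt d\,(\mathcal M(P)+\sqrt T)\big).$$

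The proof is in Appendix B. The learner does not know $\mathcal M(P)$. Without the efficiency requirement, a guarantee of this kind follows from the work of Foster et al. (2023). The new point is that our relaxation loses only logarithms. The design term is controlled by the increase in $\mathrm{opt}(f)$ under a Gaussian perturbation of $f$. That perturbation has squared norm $\widetilde O(d/n)$, which regression costs anyway.

## 5 Finite-time and Asymptotic Complexity

For an allocation $\eta\ge0$, let $\|g\|^2_{D_\eta}=\sum_{x,a}\eta(x,a)g(x,a)^2$. Let $\mathrm{Alt}(\pi)$ be the set of functions in $\mathcal F_\Phi$ for which $\pi$ is not optimal. If $f^\star$ has a unique optimal policy $\pi^\star$, the complexity of Tirinzoni et al. (2023) is
$$\mathcal C(f^\star,\mathcal F_\Phi)=\inf\Big\{\sum_{x,a}\eta(x,a)\Delta_{f^\star}(x,a):\ \inf_{g\in\mathrm{Alt}(\pi^\star)}\|f^\star-g\|^2_{D_\eta}\ge2\Big\}.\tag{4}$$
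This program is convex. Its constraint is evaluated by at most $NXA$ least-squares problems over half-spaces.

### 5.1 The minimax regret has no tractable characterization

**Corollary 1.** *Under Assumption 1, for every $\epsilon>0$, no polynomial-time algorithm approximates $\mathcal M(P)$ within a factor $L^{O(1)}d^{1/4-\epsilon}$.*

In particular, no efficiently computable refinement of (4) or of the DEC is tight up to logarithms for representation learning.

### 5.2 Asymptotic optimality adds no computational cost

**Proposition 1.** *There is an efficient learner that satisfies the bound of Theorem 2 and, for every fixed $\rho$, $\Phi$ and $f^\star\in\mathcal F_\Phi$ with a unique optimal policy,*
$$\limsup_{T\to\infty}\ \mathbb E_{f^\star}[R_T]/\log T\le\mathcal C(f^\star,\mathcal F_\Phi).$$

The proof (Appendix C) places a short explore-and-verify stage before our algorithm, following Lattimore and Szepesvári (2017) and Dong and Ma (2023).

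## 6 Discussion

Under Assumptions 1 and 2, the optimal exponent in (1) is $1/2$. Efficiency is compatible with asymptotic instance optimality, but not with minimax optimality for the given representations.

Three questions remain. First, Assumption 1 alone gives only the exponent $1/4$, and we do not know whether an average-case assumption is needed for $1/2$. Second, our hard problems have $d=\exp(\Omega(\log^{4/5}|P|))$, which exceeds every power of $L$ but is not polynomial in $|P|$. Third, our algorithm uses the context distribution, and it would be useful to remove this requirement.

## A Lower Bound (Proofs of Theorem 1 and Corollary 1)

Limits are taken as $d\to\infty$, and $\zeta\sim\mathcal N(0,I_d)$ is independent of everything else.

### A.1 Menus with a Hidden Direction

**Lemma 1.** *Let $\alpha_0=1/4$, or let Assumption 2 hold and $\alpha_0=1/2-\delta$ with $\delta\in(0,1/6)$. There are a random pair $(\psi,\vartheta)$, samplable in time $\mathrm{poly}(d)$, and a random menu system $\psi^0$ such that:*

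1. *With probability $1-o(1)$, $\psi$ is nearly flat, $\|\vartheta\|\le\sqrt d$, and $\max_b|\psi(m,b)^\top\vartheta|\ge d^{\alpha_0-o(1)}$ for every $m$.*
2. *With probability $1-o(1)$, $\psi^0$ is flat.*
3. *Circuits of size $\exp(O(\log^{3/2}d))$ distinguish $(\psi,\vartheta+\zeta)$ from $(\psi^0,\zeta)$ with advantage at most $1/3+o(1)$. For $\alpha_0=1/4$, the total variation distance is $o(1)$.*

*Proof for $\alpha_0=1/4$.* Let $\psi=\psi^0$ have $d$ menus, the $m$-th containing only $\sqrt d\,e_m$. Then $\|\theta\|_\psi=\|\theta\|$. Let $\vartheta$ have independent uniform coordinates $\pm\mu$, where $\mu=d^{-1/4}/\log d$. Items 1 and 2 are immediate. The $\chi^2$ divergence of $\vartheta+\zeta$ from $\zeta$ is $\cosh(\mu^2)^d-1\le e^{d\mu^4/2}-1=o(1)$.

*Proof for $\alpha_0=1/2-\delta$.* Put $q=(2d)^{-1/2-\delta}$, and let $M^0$ be a uniform $d\times d$ sign matrix. Independently include each row in a set $I$ with probability $q$, and each column in a set $K$ with probability $q/2$. Obtain $M$ by setting the entries in $I\times K$ to $+1$.

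Fix as many disjoint groups of $\lceil\log^2d/q\rceil$ rows as possible, and let $g\sim dq/\log^2d$ be their number. A menu is a set of three groups. Its items are the entrywise products of one row from each group. This defines $\psi$ from $M$ and $\psi^0$ from $M^0$. Set $\vartheta=\mu\mathbf 1_K$ with $\mu=1/\log d$.

With probability $1-o(1)$, every group meets $I$ and $dq/4\le|K|\le dq$. Let $b^\star(m)$ use three rows of $I$. Then $\psi(m,b^\star(m))$ equals 1 on $K$, and its inner product with $\vartheta$ is $\mu|K|=d^{\alpha_0-o(1)}$.

**Flatness.** We use the restricted isometry theorem for bounded orthonormal systems (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.31). Evaluate $n'$ orthonormal functions bounded by 1 at $m'$ independent points. For a universal $c'>0$, with probability at least $1-(n')^{-\log^3n'}$, any $s\le c'm'/\log^4n'$ of the resulting vectors form a matrix of squared operator norm at most $2m'$.

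Products of one, two or three distinct rows of $M^0$ are distinct Walsh characters evaluated at the independent columns. There are at most $d^3$ of them. Apply the theorem to the column sets $D=[d]$ and $D=K$, noting that $K$ is independent of $M^0$. We may take $s=s_D=\Theta(|D|/\log^4d)$.

For $i\in\{1,2,3\}$, let $\|\cdot\|_{(i)}$ be the seminorm of the system built from $M^0$ with $i$ groups per menu. Items of different menus are different characters. Splitting the $\binom gi$ maximizing items into batches of size at most $s_D$ gives, for every $\theta$ supported on $D$,
$$\|\theta\|_{(i)}^2\le2|D|\Big(\frac1{s_D}+\binom gi^{-1}\Big)\|\theta\|^2 .$$
For $D=[d]$ and $i=3$, we have $\binom g3\ge d$ because $\delta<1/6$. For $D=K$ and any $i$, we have $\binom gi\ge g\ge|K|/(2\log^2d)$. In these cases $\|\theta\|_{(i)}=O(\log^2d)\|\theta\|$. This proves item 2.

Outside $K$, the systems $\psi$ and $\psi^0$ agree. On $K$, an item of $\psi$ is the product of those of its rows that are not in $I$, with the empty product equal to 1. Each menu has at most three subsets of $i$ groups. Hence
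$$\|\theta\|_\psi\le\|\theta_{K^c}\|_{(3)}+\sqrt3\sum_{i=1}^3\|\theta_K\|_{(i)}+|\mathbf 1_K^\top\theta|.$$
Also $|\bar\psi^\top\theta-\mathbf 1_K^\top\theta|\le\|\theta_{K^c}\|_{(3)}$. Thus $\psi$ is nearly flat, which completes item 1.

**Indistinguishability.** Given a graph on $2d$ vertices, take the sign matrix of the edges between its two halves. Independently draw $\xi_1,\dots,\xi_d$ from
$$(1-q/2)\,\mathcal N(0,1)+(q/2)\,\mathcal N(\mu,1).$$
Let $\kappa(\xi_i)$ be the posterior probability of the second component. Keep column $i$ with probability $\min\{1,\kappa(\xi_i)/q\}$, and otherwise replace it by uniform signs. Output the resulting menu system and $\xi$.

Suppose the graph has a planted clique. Given $\xi$, the columns are independently both planted and kept with probabilities $\min\{q,\kappa(\xi_i)\}$. With probability $1-o(1)$, every $\xi_i\le\frac12\log d$, and then
$$\kappa(\xi_i)\le\frac{(q/2)e^{\mu\xi_i}}{1-q/2}\le q.$$
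So the pair consisting of the surviving planted columns and $\xi$ is within total variation $o(1)$ of $(K,\mu\mathbf 1_K+\zeta)$. The planted rows are independent of this pair, and all entries outside the surviving block are uniform. The output is therefore within $o(1)$ of $(\psi,\vartheta+\zeta)$.

If the graph is $G(2d,1/2)$, the matrix is uniform and independent of $\xi$. Each $\xi_i$ has $\chi^2$ divergence $(q/2)^2(e^{\mu^2}-1)=o(1/d)$ from $\mathcal N(0,1)$. The output is therefore within $o(1)$ of $(\psi^0,\zeta)$. Assumption 2 gives item 3. ∎

### A.2 YES Formulas Have Small Minimax Regret

**Lemma 2.** *For a YES formula and a nearly flat menu system, $\mathcal M(P)=\widetilde O(\sqrt{dT})$.*

*Proof.* Fix a satisfying labeling $\sigma^\star$ and the selection $b^\star$. Let $f^\star=\phi_j^\top\theta\in\mathcal B_\Phi$ with $j=(v,h)$, and put $\nu=\max\{\|\theta\|,|\bar\psi^\top\theta|\}$. We may assume $\nu>0$. By (2), every policy $p$ has
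$$r_{f^\star}(p)\le2\big(\|\theta\|_\psi+\beta\Gamma\sqrt d\,\|\theta\|\big)\le2(Q+3)\nu.\tag{5}$$

Experiment $i\in\mathbb F_2^k$ plays the label probe $(\sigma^\star(u),i)$. Experiment $\star$ plays the menu probe $b^\star(m)$. A *test of length $s$* runs one experiment for $s$ rounds. For each $j'=(v',h')$, let $n_{j'}$ count the rounds with $u_t\sim v'$, and let $S_{j'}$ be the sum of $\chi_{j'}(\omega_t)y_t$ over those rounds. The test flags $j'$ if $|S_{j'}|>2\sqrt{Ln_{j'}}$.

Given the $u_t$, the summands are independent and sub-Gaussian with variance proxy 2. Their mean is zero for $j'\ne j$, by orthogonality of the characters. A false flag thus occurs within $T$ rounds with probability at most $2NTe^{-L}\le1/T$. For $j'=j$, the mean is
$$\mu_i=\Gamma\sqrt d\,\theta_{h(\sigma^\star(v))+i}\qquad\text{or}\qquad\mu_\star=\Gamma\bar\psi^\top\theta .$$
These means lie in $[-1,1]$. If $s\beta\mu_i^2\ge40L$, then $n_j\ge s\beta/2$ except with probability $e^{-5L}$, and in that case $n_j|\mu_i|>4\sqrt{Ln_j}$. Such a test flags $j$ with probability at least $1/2$. The same holds for experiment $\star$.

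For every power of two $s\le T$, run two threads of tests of length $s$. One draws a fresh uniform $i$ for each test, and the other uses $\star$. Interleave these at most $L$ threads round by round until a flag appears.

Order the coordinates of $\theta$ by decreasing magnitude. Some $a\in[d]$ satisfies $a\theta_{(a)}^2\ge\|\theta\|^2/(1+\log d)$. By (2), for a suitable $s=O(L/\theta_{(a)}^2)$, each random test succeeds with probability at least $a/(2d)$. The expected search time is thus at most
$$2Lsd/a=O(L^3d/\|\theta\|^2).$$
This bound also holds if the required $s$ exceeds $T$, since it then exceeds $T$ itself. Likewise, experiment $\star$ bounds the expected search time by $O(L^2d/|\bar\psi^\top\theta|^2)$. By (5), the search costs
$$\widetilde O\big(\nu\min\{T,d/\nu^2\}\big)=\widetilde O(\sqrt{dT}).$$
After the flag, run a CLB algorithm on the flagged representation. This costs $\widetilde O(\sqrt{dT})$ by Remark 1 in Appendix B. ∎

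### A.3 NO Formulas Spread the Measurements

For a run of a learner and an index $j$, let
$$J_j=\sum_{t\le T}\phi_j(x_t,a_t)\phi_j(x_t,a_t)^\top,\qquad\lambda=1000\,Q^2T/d .$$
We say that the run *overflows* if $\|J_j\|>\lambda/2$.

**Lemma 3.** *Take a NO formula, a flat menu system and $f^\star=0$. For any learner and an independent uniform $j$, overflow has probability at most $1/20+o(1)$.*

*Proof.* Since $T\ge X^2$, with probability $1-o(1)$ every context appears at most $2T/X$ times. Fix any such run, and split $J_j$ by the kind of arm.

Each target contributes trace $d$ to one representation. Averaged over $j$, the target part therefore has norm at most $dT/N\le T/d$. By flatness and (2), the menu-probe part has norm at most $2\beta T\Gamma^2Q^2\le8Q^2T/d$.

The label-probe part has norm $\Gamma^2d\max_cn_c$, where $n_c$ counts the probes that hit coordinate $c$ of $\phi_j$. Fix $v$. Let $n_v\le2\beta T$ count the label probes played with $u_t\sim v$. Let $C_v$ count the ordered pairs of these rounds, including equal rounds, whose labels have the same projection to $v$. Any other pair hits a common coordinate with probability exactly $1/d$ over $h$. Thus
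$$\mathbb E_h\sum_c(n_c-n_v/d)^2\le C_v,\qquad\text{so}\qquad\mathbb E_h\max_cn_c\le2\beta T/d+\sqrt{C_v}.$$

For each $u$, divide the counts of the labels played at $u$ by $2T/|U|$. Add mass arbitrarily to obtain a distribution on labels. Then $C_v/(2\beta T)^2$ is at most the probability that two independent neighbors of $v$, with independently drawn labels, project to the same value.

The average of this probability over $v$ is the expected fraction of edges satisfied by a randomized labeling: label each $u$ from its distribution, and label each $v$ by projecting a fresh label of a random neighbor. For a NO formula this is at most $d^{-2}$. Hence $\mathbb E_j\max_cn_c\le4\beta T/d$, and the label-probe part has average norm at most $16T/d$.

Altogether $\mathbb E_j\|J_j\|\le25Q^2T/d$. Markov's inequality finishes the proof. ∎

### A.4 Simulating Adaptive Measurements

The next lemma is a matrix version of a simulation used for adaptive Gaussian composition (Smith and Thakurta, 2022).

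**Lemma 4.** *Given $\xi\sim\mathcal N(\sqrt\lambda\,\theta,I)$, one can efficiently answer adaptively chosen vectors $\phi_t$ by observations with conditional law $\mathcal N(\phi_t^\top\theta,1)$, without knowing $\theta$, as long as $\|\sum_{i\le t}\phi_i\phi_i^\top\|\le\lambda/2$.*

*Proof.* Maintain a vector $S$ whose law given $\theta$ and the past is $\mathcal N(\Lambda\theta,\Lambda)$. Initially $S=\sqrt\lambda\,\xi$ and $\Lambda=\lambda I$. On a query $\phi$, put $\Lambda'=\Lambda-\phi\phi^\top\succeq\lambda I/2$.

Suppose $y\sim\mathcal N(\phi^\top\theta,1)$ and $S'\sim\mathcal N(\Lambda'\theta,\Lambda')$ are independent. Then $S'+\phi y\sim\mathcal N(\Lambda\theta,\Lambda)$. Given that this sum equals $S$, the law of $y$ is
$$\mathcal N(\phi^\top\Lambda^{-1}S,\ 1-\phi^\top\Lambda^{-1}\phi),$$
which does not involve $\theta$. Sampling $y$ from it and setting $S'=S-\phi y$ reproduces the independent pair, and so preserves the invariant. ∎

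### A.5 Conclusion

Suppose that (1) holds with $\alpha<1/4$, or with $\alpha<1/2$ under Assumption 2. Choose $\alpha_0>\alpha$ as in Lemma 1. Given a formula, sample $(\psi,\vartheta)$ and a uniform $j=(v,h)$. Run the learner on
$$f^\star=\phi_j^\top\vartheta/\sqrt\lambda,$$
and accept if the run overflows. This takes time $\mathrm{poly}(|P|)=\exp(O(\log^5n))$. When $\|\vartheta\|\le\sqrt d$, (2) and $1/\beta\le X$ give $\|f^\star\|_\infty^2\le\Gamma^2d^2/\lambda\le4Xd/\lambda\le1$.

**YES formulas.** Condition on item 1 of Lemma 1. By (1) and Lemma 2, the expected regret is at most $d^{\alpha+o(1)}\sqrt{dT}$. If $u_t\not\sim v$ and the learner does not play a target of $j$, its mean reward is zero. Its regret in that round is then at least
$$d^{\alpha_0-o(1)}/\sqrt\lambda=d^{\alpha_0-o(1)}\sqrt{d/T}.\tag{6}$$
The expected number of such rounds is $o(T)$, and so is the expected number of rounds with $u_t\sim v$. With probability $1-o(1)$, at least $T/2$ rounds therefore play a target of $j$. Then $\|J_j\|\ge\mathrm{tr}(J_j)/d\ge T/2>\lambda/2$, and we accept.

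**NO formulas.** Consider the following test on a menu system and a vector $\xi$. Build $P$, draw $j$, and run the learner with rewards generated by Lemma 4. Output 1 as soon as a query would cause overflow.

On $(\psi,\vartheta+\zeta)$, the test outputs 1 with exactly our acceptance probability. On $(\psi^0,\zeta)$, it simulates $f^\star=0$ and outputs 1 with probability at most $1/20+o(1)$, by Lemma 3. Suppose that infinitely many NO formulas were accepted with probability above $1/2$. Hard-wiring these formulas and the best random coins would give circuits of size $\exp(O(\log^{5/4}d))$ with advantage at least $0.45-o(1)$. This contradicts item 3 of Lemma 1.

Thus large YES formulas are accepted with probability at least $0.9$, and large NO formulas with probability at most $1/2$. Repetition contradicts Assumption 1. This proves Theorem 1. ∎

For Corollary 1, take $\alpha_0=1/4$. YES formulas give $\mathcal M(P)=\widetilde O(\sqrt{dT})$. For NO formulas, item 3 holds in total variation, so every learner, efficient or not, overflows with probability at most $1/20+o(1)$. Without overflow it plays targets of $j$ fewer than $T/2$ times. By (6), $\mathcal M(P)\ge d^{1/4-o(1)}\sqrt{dT}$. The claimed approximation would separate the two cases. ∎

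## B Upper Bound (Proof of Theorem 2)

Throughout, $H=2+\mathcal M(P)/\sqrt T$.

### B.1 A Good Exploration Policy Exists

The first lemma adapts the DEC lower-bound argument of Foster et al. (2023) to a class that is closed under scaling.

**Lemma 5.** *For every $\bar f\in[-1,1]^{XA}$ and $\varepsilon\ge B/\sqrt T$, there is a policy $p$ such that every $f\in\mathcal F_\Phi$ with $\|f\|_\infty\le B$ satisfies*
$$r_f(p)\le34H\big(L\varepsilon+\|f-\bar f\|_p^2/\varepsilon\big).$$

*Proof.* Let $\bar\pi$ be optimal for $\bar f$, and write $D_f=\mathrm{opt}(f)-\mathrm{opt}(\bar f)$. We first construct a policy $p^\varepsilon$ such that
$$r_{\bar f}(p^\varepsilon)\le13H\varepsilon,\qquad\text{and}\qquad\|f-\bar f\|_{p^\varepsilon}\le\varepsilon\ \Longrightarrow\ D_f\le10H\varepsilon.\tag{7}$$

Take a learner with worst-case regret at most $H\sqrt T$. Regard its random seed as part of the history, and let $p_t$ be its policy at round $t$. Let $\tau$ be the largest $t\le T$ with $\sum_{i\le t}r_{\bar f}(p_i)\le13H\varepsilon T$. The event $\{\tau\ge t\}$ is known before round $t$. Put $s=1/(2\varepsilon\sqrt T)$ and
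$$p^\varepsilon=\frac1T\,\mathbb E_{s\bar f}\Big[\sum_{t\le\tau}p_t+(T-\tau)\bar\pi\Big].$$
The first part of (7) is immediate.

Suppose that $\|f-\bar f\|_{p^\varepsilon}\le\varepsilon$ and $D_f\ge0$. The KL divergence between the histories up to $\tau$ under $s\bar f$ and $sf$ is at most $s^2T\varepsilon^2/2=1/8$. Their total variation distance is therefore at most $1/4$. Since $sf\in\mathcal B_\Phi$, Markov's inequality shows that
$$\sum_{t\le\tau}r_f(p_t)\le8H\varepsilon T$$
has probability at least $3/4$ under $sf$, and hence at least $1/2$ under $s\bar f$. Under $s\bar f$, we also have $\sum_{t\le\tau}\|f-\bar f\|_{p_t}^2\le4T\varepsilon^2$ with probability at least $3/4$.

Take a history satisfying both inequalities. The identity $r_f(p)=D_f+r_{\bar f}(p)+(\bar f-f)(p)$ and Cauchy–Schwarz give
$$\tau D_f+\sum_{t\le\tau}r_{\bar f}(p_t)\le10H\varepsilon T.$$
If $\tau<T$, the sum alone exceeds $13H\varepsilon T-2\ge11H\varepsilon T$. So $\tau=T$, and (7) follows.

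Now let $p=\sum_{j=1}^L2^{-j}p^{2^j\varepsilon}+2^{-L}\bar\pi$, so that $r_{\bar f}(p)\le13LH\varepsilon$. Put $e=\|f-\bar f\|_p$. The premise of (7) holds at radius $2^j\varepsilon$ whenever $2^j\ge e^2/\varepsilon^2$. It also holds at $j=L$, because $2^L\varepsilon\ge2B$. It thus holds for some $j$ with $2^j\le2+2e^2/\varepsilon^2$, which gives $D_f\le20H(\varepsilon+e^2/\varepsilon)$. Finally, use $r_f(p)\le D_f+r_{\bar f}(p)+e$ and $e\le\varepsilon+e^2/\varepsilon$. ∎

**Lemma 6.** *In every round and for every history, $\min_pG_t(p,h)\le2Lh\varepsilon$ whenever $h\ge34H$. The algorithm therefore stops its search at some $h\le68H$.*

*Proof.* Since $n\le T$, we can take $p$ from Lemma 5 with $\bar f=\bar f_t$. Fix $\phi$ and $f\in\mathcal K^\phi$. Let $\kappa=128L$ and
$$g=\phi^\top\theta',\qquad\theta'\sim\mathcal N\big(0,\kappa^2(\Lambda_p^\phi)^{-1}\big).$$
Each coordinate of $g$ has variance at most $2d\kappa^2$. Replace $g$ by zero if $\|g\|_\infty>2\kappa\sqrt{dL}$, an event of probability at most $2XAe^{-L}\le0.01$. The resulting $g$ is symmetric, and
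$$\|f+g\|_\infty\le B,\qquad\mathbb E\|g\|_p^2\le\kappa^2d/n\le\varepsilon^2 .$$

Let $\varsigma$ be the standard deviation of $g(x,a)-g(x,b)$ before truncation. After truncation,
$$\mathbb E\max\{g(x,a),g(x,b)\}=\tfrac12\mathbb E|g(x,a)-g(x,b)|\ge\tfrac12(\sqrt{2/\pi}-0.1)\varsigma\ge\varsigma/4.$$
Apply this with $b=q^\phi(x)$ and the active arm $a$ attaining the maximum in $v^\phi(p)$. Both arms have gap at most $w^\phi(x)$ under $f$. Hence
$$\mathbb E\,\mathrm{opt}(f+g)\ge\mathrm{opt}(f)-W^\phi+32Lv^\phi(p).$$
Using $\mathbb Eg=0$ and applying Lemma 5 to $f+g$, we obtain
$$f(q^\phi)-f(p)+32Lv^\phi(p)-W^\phi\le\mathbb E\,r_{f+g}(p)\le h\Big(L\varepsilon+\varepsilon+\frac{\|f-\bar f_t\|_p^2}\varepsilon\Big).\qquad∎$$

### B.2 Regression and Elimination

Fix $f^\star=\phi^\top\theta\in\mathcal B_\Phi$. From now on $\phi$ is this realizable representation, and we drop its superscript.

**Lemma 7.** *There are efficiently computable predictions with $\mathbb E\sum_t\|f^\star-\bar f_t\|_{p_t}^2=O(dL^2)$.*

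*Proof.* Clip the rewards to $[-Y,Y]$, where $Y=1+\sqrt{2L}$. This changes their means by at most $e^{-L}$. For each representation, run the Vovk–Azoury–Warmuth forecaster in coordinates where $V_0=I$, and clip its predictions to $[-Y,Y]$. Aggregate the $N$ forecasters by exponential weights.

The square-loss regret against $f^\star$ is at most $1+dY^2\log(1+2T)+8Y^2\log N$ (Cesa-Bianchi and Lugosi, 2006, Sections 3.3 and 11.8). Its expectation equals the expected sum of squared prediction errors up to $4YTe^{-L}$. Clipping the predictions to $[-1,1]$ only reduces these errors. ∎

**Lemma 8.** *With probability at least $1-1/T$, $f^\star\in\mathcal K$ in every epoch. This holds for any predictable choice of the policies $p_t$.*

*Proof.* Fix an epoch and an active pair $(x,a)$ with $z\ne0$. Let $U_t$ be $Z_t$ before clipping, and let $\mathbb E_t$ condition on the past. Then
$$\mathbb E_tU_t=\frac{z^\top\theta-z^\top\Lambda_{p_t}^{-1}V_0\theta}{n\sigma_t},\qquad|z^\top\Lambda_{p_t}^{-1}V_0\theta|\le\sigma_t\|\theta\|_{V_0}\le\sigma_t,\qquad\mathbb E_tU_t^2\le\frac2n .$$
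Clipping changes the mean by at most $2/n$. Since $|Z_t|\le1$, we also have $\mathbb E_te^{\pm Z_t}\le\exp(\pm\mathbb E_tZ_t+2/n)$. Thus, with probability at least $1-2e^{-L}$,
$$\Big|\sum_tZ_t-\frac{z^\top\theta}n\sum_t\sigma_t^{-1}\Big|\le L+5\le2L.$$
The harmonic mean is at most the arithmetic mean, so $|\hat\delta(x,a)-z^\top\theta|\le e(x)$.

Take a union bound over pairs and epochs. By induction, an optimal arm stays active in every context, and every retained arm has gap at most $4e(x)$. ∎

**Remark 1.** Lemma 8 recovers the known $\widetilde O(\sqrt{dT})$ bound for a given representation (Chu et al., 2011) in our normalization. In each epoch, play the policy $p$ on active arms that maximizes $\log\det\Lambda_p$. First-order optimality gives $\mathbb E_x\max_{a\in\mathcal A(x)}\|\phi(x,a)\|^2_{\Lambda_p^{-1}}\le d/n$, so $v(p)\le2\sqrt{d/n}$. By (3), each round of the next epoch costs at most $16L\sqrt{d/n}$.

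### B.3 Regret and Running Time

On the event of Lemma 8, $\mathrm{opt}(f^\star)\le f^\star(q)+W$. The choice of $p_t$ and Lemma 6 give
$$r_{f^\star}(p_t)\le\big[2W-32Lv(p_t)\big]+68H\Big(3L\varepsilon+\frac{\|f^\star-\bar f_t\|^2_{p_t}}\varepsilon\Big).$$
By (3), the bracket sums over a complete epoch to $2nW-2(2n)W_{\rm new}$. Over the last epoch it sums to at most $2nW$. The total telescopes to at most 4.

The values of $\varepsilon$ sum over all rounds to $O(B\sqrt T)$, and $1/\varepsilon\le\sqrt T/B$. The failure event contributes at most 2. Lemma 7 now yields
$$\mathbb ER_T=O\big(HLB\sqrt T+HdL^2\sqrt T/B\big)=O\big(L^{5/2}H\sqrt{dT}\big).$$

For efficiency, note that when $z\ne0$,
$$\|z\|^{-2}_{\Lambda_p^{-1}}=\min_{\theta':\,z^\top\theta'=1}\theta'^\top\Lambda_p\theta'$$
is positive and concave in $p$. Hence each $v^\phi$ is convex, and so is $G_t(\cdot,h)$. Evaluating $G_t$ requires $N$ concave quadratic maximizations over explicit polytopes. The ellipsoid method therefore minimizes it to the required accuracy in polynomial time. Since $H\le2+2\sqrt T$, only $O(L)$ values of $h$ are tried per round. ∎

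## C Proof of Proposition 1

Let $\ell=\log T$ and $\epsilon=\ell^{-1/10}$. If $\ell^{4/5}<4XA$, run the learner of Section 4. Otherwise run the stages below. Switch to that learner if they use $\sqrt T$ rounds or end without a commitment.

1. Collect $\lceil\sqrt\ell\rceil$ samples of each pair. Let $\hat f$ be their means and $\hat\pi$ a greedy policy.
2. Minimize $\sum_{x,a}\eta(x,a)\Delta_{\hat f}(x,a)$ over $0\le\eta\le1/\epsilon$, subject to $\inf_{g\in\mathrm{Alt}(\hat\pi)}\|\hat f-g\|_{D_\eta}\ge\sqrt2+\epsilon$. This is a convex program like (4). If it is feasible, collect $\lfloor\ell\eta(x,a)\rfloor+1$ fresh samples of each pair, playing $\hat\pi$ in completed contexts. Commit to $\hat\pi$ if their means $\tilde f$ satisfy $\|\tilde f-\hat f\|_{D_\eta}\le\epsilon/2$.
3. Otherwise collect $\lceil\ell^2\rceil$ fresh samples of each pair. Commit to the empirical best policy if it leads by more than $4/\sqrt\ell$ in every context.

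**Worst case.** A wrong commitment in stage 2 implies
$$\sqrt\ell\,\|\tilde f-f^\star\|_{D_\eta}\ge\sqrt{2\ell}+\epsilon\sqrt\ell/2\ge\sqrt{2\ell}+\sqrt{XA}.$$
The left side is at most the norm of a standard Gaussian vector in $\mathbb R^{XA}$, so this has probability at most $1/T$. A wrong commitment in stage 3 has probability at most $2XAe^{-2\ell}\le1/T$. The stages thus add at most $2\sqrt T+4$ to the bound of Theorem 2.

**Fixed instance.** Constants may now depend on $\rho$, $\Phi$ and $f^\star$. Stage 1 costs $O(\sqrt\ell)$ in expectation. Except with probability $\exp(-\ell^{\Omega(1)})$, it gives $\|\hat f-f^\star\|_\infty\le\epsilon^2$. For large $T$ we then have $\hat\pi=\pi^\star$ and, uniformly over $\eta\le1/\epsilon$,
$$\|\hat f-f^\star\|_{D_\eta}=o(\epsilon),\qquad\sum_{x,a}\eta(x,a)\,|\Delta_{\hat f}(x,a)-\Delta_{f^\star}(x,a)|=o(1).$$

If $\eta_0$ is feasible in (4), it follows that $(1+4\epsilon)\eta_0$ is feasible in stage 2 for large $T$. That stage therefore costs at most $(\mathcal C(f^\star,\mathcal F_\Phi)+o(1))\ell$. It commits whenever $\|\tilde f-f^\star\|_{D_\eta}\le\epsilon/4$, which fails with probability $\exp(-\ell^{\Omega(1)})$.

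On these exceptional events, stages 2 and 3 cost $O(\ell^2)$ in expectation, so they contribute $o(1)$. A wrong commitment, a failure to commit in stage 3, and exhaustion of the $\sqrt T$ budget have total probability $O(1/T)$, so they contribute $O(1)$. ∎
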